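\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sgn}{\operatorname{sign}}

\title{A Direct Proof of the Time-optimal Velocity Synthesis\\
for Differential Drive Robots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A differential drive robot with bounded wheel torques needs time to assume a
commanded planar velocity. Poonawala and Spong described two minimum-time
syntheses and two feedback laws for a constant command, with the heading taken
as a real number and zero final angular velocity. We give a short proof that
both are optimal regular syntheses. Optimality follows from two elementary
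inequalities, without the maximum principle or a sufficiency theorem. We also
prove that each feedback law, after a misprint is corrected, has exactly one
Carath\'eodory solution from every state, and that this solution is
time-optimal. The same assertion for Filippov solutions, made in the original
preprint, is false, and no other measurable feedback satisfies it.
\end{abstract}

\section{Introduction}

A differential drive robot is steered by two independently driven wheels, and
it can move only along its current heading. Minimum-time motion between two
poses of such a robot has been studied under bounds on the wheel speeds
\cite{BM} and under bounds on the wheel accelerations \cite{RP,RF,Ruiz}. In the
second setting the optimal controls can be complicated even from rest to rest
\cite{Ruiz}.

In many applications the robot is commanded a velocity rather than a pose, for
instance by a coordination algorithm written for single integrators. The task
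is then to reach that velocity quickly. Poonawala and Spong \cite{PS15,PS}
studied this problem for bounded torques. The main result of \cite{PS} is that
two explicit families of bang-bang trajectories are optimal regular syntheses,
each generated by a state feedback. The argument there classifies the extremals
of the maximum principle, constructs and compares them in eleven lemmas, and
then invokes the sufficiency theorem of Piccoli and Sussmann \cite{PiS} and
uniqueness theorems of Filippov \cite{Fil}. We know of no other proof.

The contribution of this paper is a direct proof of that result
(Theorem~\ref{thm:main}), for the same model and every initial state. The
heading is the integral of the average of two quantities, each driven by one
motor. Along each proposed trajectory, either one of these quantities goes to
zero at full rate, or both are at every instant as extreme as the end conditions
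allow. Either property gives optimality at once. Uniqueness of the closed-loop
solutions follows from monotonicity of the switching functions. Solutions are
understood in the sense of Carath\'eodory. This departs from \cite{PS}, where
the feedback statement is made for Filippov solutions;
Proposition~\ref{prop:fil} shows that the departure is necessary.

The syntheses, the feedback laws and the switching functions are due to
\cite{PS}. So are the decoupled coordinates, which serve there to compute the
duration of singular extremals; see also \cite[Section~2]{Ruiz}. Bounding a
velocity by its bang-bang envelope is a familiar device for the double
integrator. It appears in \cite[proof of Proposition~2]{LSL}, and for
rest-to-rest motion of the differential drive in \cite[Section~7]{Ruiz}. What we
add is that this device suffices for the optimality of the whole synthesis,
together with the analysis of the closed loop.

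\section{Preliminaries}

We recall the model and fix the notions of optimality and of solution.

\subsection{Differential Drive Robot}

Let $v$ be the forward speed, $\theta$ the heading and $\omega$ the angular
velocity, so that the planar velocity is $v(\cos\theta,\sin\theta)$. The right
and left torques satisfy $|u_1|,|u_2|\le u_m$, and
\begin{equation}\label{eq:phys}
\dot v=\beta\,\frac{u_1+u_2}{2u_m},\qquad \dot\theta=\omega,\qquad
\dot\omega=\alpha\,\frac{u_1-u_2}{2u_m}.
\end{equation}
Here $\alpha,\beta>0$ are the largest angular and linear accelerations. As in
\cite{PS}, $\theta$ is a real number and is not reduced modulo $2\pi$.

\subsection{Time-optimal Control}

For a system $\dot q=f(q,u)$ with $u\in U$, a \emph{control} is a measurable
function with values in $U$. Controls that agree almost everywhere are
identified. A control that steers $q_0$ to a goal is \emph{optimal} if no
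control does so in less time. Given a feedback $k$, a \emph{Carath\'eodory
solution} of the closed loop is a locally absolutely continuous function $q$
with $\dot q(t)=f(q(t),k(q(t)))$ for almost every $t$.

\section{Problem Statement}

A constant desired velocity determines a goal
$(v,\theta,\omega)=(v_d,\theta_d,0)$, which is to be reached in minimum time.
Replace $(v,\theta,\omega,u)$ by
$\bigl((v-v_d)/\beta,\,(\theta-\theta_d)/\alpha,\,\omega/\alpha,\,u/u_m\bigr)$.
Time is unchanged, the goal becomes the origin, and \eqref{eq:phys} becomes
\begin{equation}\label{eq:sys}
\dot v=\tfrac12(u_1+u_2),\qquad \dot\theta=\omega,\qquad
\dot\omega=\tfrac12(u_1-u_2),\qquad u\in U=[-1,1]^2 .
\end{equation}
We write this as $\dot q=f(q,u)=Aq+Bu$, with $q=(v,\theta,\omega)$. The map
$(q,u)\mapsto(-q,-u)$ preserves \eqref{eq:sys}, and ``by symmetry'' always
refers to it.

We seek an optimal control for every initial state, first as a function of time
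and then as a feedback. Goals with non-zero angular velocity are not part of the
main result and are treated in Appendix~\ref{app}.

\section{Torque Control}

Put $p_1=\omega+v$ and $p_2=\omega-v$. Then
\begin{equation}\label{eq:p}
\dot p_1=u_1,\qquad \dot p_2=-u_2,\qquad \dot\theta=\tfrac12(p_1+p_2).
\end{equation}

\subsection{Two tests for optimality}

\begin{lem}\label{lem:test}
Let a control $u$ steer $q_0=(v_0,\theta_0,\omega_0)$ to the origin in time $T$.
\begin{enumerate}
\item[(a)] We have $T\ge |v_0|+|\omega_0|$. If equality holds, $u$ is optimal.
\item[(b)] Suppose that each $p_i$ has slope $+1$ up to some time $\tau_i$ and
slope $-1$ afterwards. Then $u$ is optimal, and it is the only optimal control.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Since $|\dot p_i|\le1$ and $p_i(T)=0$, we have
$T\ge\max_i|p_i(0)|=|v_0|+|\omega_0|$.

(b) Let $\tilde u$ steer $q_0$ to the origin in time $\tilde T\le T$, and extend
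it by zero to $[0,T]$. The corresponding functions $\tilde p_i$ are
$1$-Lipschitz and have the same end values as $p_i$. Hence
\[
\tilde p_i(t)\le\min\{p_i(0)+t,\;T-t\}=p_i(t),\qquad 0\le t\le T .
\]
By \eqref{eq:p}, both $\tilde p_1+\tilde p_2$ and $p_1+p_2$ have integral
$-2\theta_0$. Therefore $\tilde p_i=p_i$, and $\tilde u=u$ on $[0,T]$. Since $u$
is non-zero almost everywhere, $\tilde T=T$.
\end{proof}

It remains to find, for each initial state, a control that passes one of these
tests. Following \cite{PS}, let
\[
H_1=\theta+\tfrac12\omega|\omega|,\qquad H_2=H_1+\omega|v|,
\]
and partition $\R^3$ into
\[
\Omega_1=\{H_1<0,\ H_2<0\},\qquad \Omega_2=\{H_1>0,\ H_2>0\}=-\Omega_1,\qquad
K=\{H_1H_2\le0\}.
\]
With $\sgn0=0$, we use the control values
\[
\alpha^\pm=\pm(1,-1),\qquad b_v=-\sgn(v)\,(1,1),\qquad
b_\omega=-\sgn(\omega)\,(1,-1).
\]
Thus $\alpha^\pm$ gives $\dot v=0$ and $\dot\omega=\pm1$. The value $b_v$ brakes
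$v$ and leaves $\omega$ fixed, and $b_\omega$ does the reverse.

\subsection{Synthesis in $K$}

In the half-space $\omega\ge0$, the set $K$ is given by $H_1\le0\le H_2$, and
\begin{equation}\label{eq:sum}
(-H_1)+H_2=\omega|v| .
\end{equation}
Along a trajectory in this half-space, differentiation gives
\begin{equation}\label{eq:rates}
\frac{d}{dt}\bigl(|v|,\ \omega,\ -H_1,\ H_2\bigr)=
\begin{cases}
(-1,\ 0,\ -\omega,\ 0)&\text{if } u=b_v\ne0,\\
(0,\ -1,\ 0,\ -|v|)&\text{if } u=b_\omega\ne0.
\end{cases}
\end{equation}
The two lines are interchanged when $(|v|,H_2)$ is exchanged with
$(\omega,-H_1)$.

In the next two lemmas, all durations are evaluated at the initial state, and
$0/0$ means $0$.

\begin{lem}\label{lem:in}
Let $q_0=(v,\theta,\omega)\in K$. Each of the controls
\begin{enumerate}
\item[(A)] $b_\omega$ for time $t_1=|H_2|/|v|$, then $b_v$ for time $|v|$, then
$b_\omega$ for time $|\omega|-t_1$;
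\item[(B)] $b_v$ for time $t_1=|H_1|/|\omega|$, then $b_\omega$ for time
$|\omega|$, then $b_v$ for time $|v|-t_1$
\end{enumerate}
keeps the state in $K$, steers it to the origin, and is optimal.
\end{lem}

\begin{proof}
By symmetry let $\omega\ge0$. By \eqref{eq:sum} the durations are finite and
non-negative. Both controls bring $v$ and $\omega$ monotonically to zero, in
total time $|v|+|\omega|$.

Consider (A) and use \eqref{eq:rates}. In the first phase $H_1$ is constant and
$H_2$ falls to zero. In the second phase $H_2$ stays zero, and it does so in the
third because there $v=0$. So the state remains in $K$, and at the end
$\theta=H_2=0$. For (B), exchange $(|v|,H_2)$ with $(\omega,-H_1)$.
Lemma~\ref{lem:test}(a) gives optimality.
\end{proof}

\subsection{Synthesis outside $K$}

Write $\omega_+=\max\{\omega,0\}$. Then $\Omega_1=\{M<0\}$, where
\begin{equation}\label{eq:M}
M:=\max\{H_1,H_2\}=\bigl(\theta-\tfrac12\omega^2\bigr)+\omega_+(\omega_++|v|).
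\end{equation}
Under $\alpha^+$, both $v$ and $\theta-\frac12\omega^2$ are constant while
$\omega$ increases. Hence \emph{$M$ is non-decreasing under $\alpha^+$}.

\begin{lem}\label{lem:out}
Let $q_0=(v,\theta,\omega)\in\Omega_1$. The equation
$w(w+|v|)=\frac12\omega^2-\theta$ has a unique root $w>\omega_+$. The control
\begin{enumerate}
\item[(C)] $\alpha^+$ for time $w-\omega$, then $b_v$ for time $|v|$, then
$\alpha^-$ for time $w$
\end{enumerate}
keeps the state in $\Omega_1$ until the end of the first phase, and in
$\{H_2=0\}$ from then on. It reaches the origin at time
$\sqrt{v^2+2\omega^2-4\theta}-\omega$, and it is the only optimal control.
\end{lem}

\begin{proof}
The root exists because $M(q_0)<0$ and $w(w+|v|)$ increases to infinity for
$w\ge0$. By \eqref{eq:M}, under $\alpha^+$ the function $M$ first vanishes when
the angular velocity reaches $w$. Since $w>0$, we have $H_2=M=0$ there. The last
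two phases of (C) are the control (A) for that point, so they keep $H_2=0$ and
end at the origin. The total time is $2w+|v|-\omega$, and
$(2w+|v|)^2=v^2+2\omega^2-4\theta$.

In the three phases, $(\dot p_1,\dot p_2)$ equals $(1,1)$, then $\pm(1,-1)$,
then $(-1,-1)$. So Lemma~\ref{lem:test}(b) applies.
\end{proof}

For $q_0\in\Omega_2$, we let (C) denote the negative of the control (C) for
$-q_0$. By symmetry it is the only optimal control.

\section{Regular Synthesis}

Let $\Gamma_1$ be the family of trajectories given by (A) on $K$ and by (C)
elsewhere. Let $\Gamma_2$ be the family given by (B) on $K$ and by (C)
elsewhere. Lemmas~\ref{lem:in} and~\ref{lem:out} already show that all these
trajectories are optimal. It remains to show that the families are regular
syntheses and are generated by feedback.

\begin{defn}
A \emph{synthesis} assigns to each $x\in\R^3$ a control $\eta_x$ and its
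trajectory $\gamma_x$ from $x$ to the origin, in such a way that every tail of
an assigned trajectory is the one assigned to its own starting point. It is
\emph{optimal} if every $\eta_x$ is optimal. The duration of $\gamma_x$ is
denoted by $V(x)$.
\end{defn}

Regularity is meant in the sense of \cite[Section~2]{PiS}. We write out the
conditions in the form in which we verify them, with continuity of $V$ in place
of the weaker continuity conditions allowed there. Shift time so that $\gamma_x$
is defined on $[-V(x),0]$. Put $F_x(y,t)=(f(y,\eta_x(t)),1)$ on this interval.
At earlier times put $F_x=0$ and $\gamma_x(t)=x$.

\begin{defn}\label{def:reg}
A synthesis is \emph{regular} if $V$ is continuous and the following hold at
every $\bar x$ outside a finite union of $C^1$ submanifolds of positive
codimension. Here $\bar\gamma=\gamma_{\bar x}$ and $J=[-V(\bar x)-1,0]$.
\begin{enumerate}
\item[DC1.] There are functions $\psi_\varepsilon$, with
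$\int_J\psi_\varepsilon\to0$ as $\varepsilon\to0$, such that
\[
\|F_x(\bar\gamma(t)+z,t)-F_x(\bar\gamma(t),t)-D_yF_{\bar x}(\bar\gamma(t),t)z\|
\le\psi_\varepsilon(t)\bigl(\|z\|+\|x-\bar x\|\bigr)
\]
for $t\in J$ and $\|z\|,\|x-\bar x\|\le\varepsilon$.
\item[DC2.] For every continuous $\phi:J\to\R^4$, the function
$x\mapsto\int_J\phi(t)\cdot F_x(\bar\gamma(t),t)\,dt$ is differentiable at
$\bar x$.
\end{enumerate}
\end{defn}

The two feedback laws $k_1$ and $k_2$ equal $\alpha^+$ on $\Omega_1$ and
$\alpha^-$ on $\Omega_2$. On $K$ they are
\begin{equation}\label{eq:fb}
k_1=\begin{cases}b_v&\text{if }H_2=0\text{ and }v\ne0,\\
b_\omega&\text{otherwise,}\end{cases}
\qquad
k_2=\begin{cases}b_\omega&\text{if }H_1=0\text{ and }\omega\ne0,\\
b_v&\text{otherwise.}\end{cases}
\end{equation}
Both are odd functions of $q$, and both vanish at the origin.

\begin{thm}\label{thm:main}
Consider the system \eqref{eq:sys} with the origin as goal, and let
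$j\in\{1,2\}$.
\begin{enumerate}
\item[(i)] From every $q_0\in\R^3$, the closed loop $\dot q=f(q,k_j(q))$ has
exactly one Carath\'eodory solution on $[0,\infty)$. It follows the trajectory
of $\Gamma_j$ from $q_0$ and then rests at the origin.
\item[(ii)] $\Gamma_j$ is an optimal regular synthesis, and the minimum time is
\begin{equation}\label{eq:V}
V=\begin{cases}
|v|+|\omega|&\text{on }K,\\
\sqrt{v^2+2\omega^2-4\theta}-\omega&\text{on }\Omega_1,\\
\sqrt{v^2+2\omega^2+4\theta}+\omega&\text{on }\Omega_2.
\end{cases}
\end{equation}
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Existence of solutions.} In the three phases of (A) we have,
respectively, $H_2\ne0$; $H_2=0$ and $v\neq0$; and $v=0$. So (A) obeys $k_1$. In
the same way (B) obeys $k_2$. On $\{H_2=0\}$ we have $H_1=-\omega|v|$, so there
both laws give $b_v$ if $v\ne0$ and $b_\omega$ if $v=0$. By Lemma~\ref{lem:out},
(C) therefore obeys both laws.

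\emph{Uniqueness.} No solution can enter $\Omega_1$. Otherwise there would be
times $s<t$ with $M(q(s))=0$ and $M<0$ on $(s,t]$. The control on $(s,t]$ would
be $\alpha^+$, under which $M$ does not decrease, a contradiction. By symmetry
no solution can enter $\Omega_2$. Hence no solution leaves $K$. A solution that
starts in one of the open sets $\Omega_1,\Omega_2$ has constant control while it
is there, so it follows (C) until it reaches $K$. Thus we may assume $q_0\in K$.

Only $b_v$ and $b_\omega$ are then applied, so $|v|$ and $|\omega|$ do not
increase. In particular $v$ and $\omega$ do not change sign, and by symmetry we
may take $\omega\ge0$ throughout. By \eqref{eq:rates}, the four non-negative
quantities $|v|,\omega,-H_1,H_2$ are non-increasing, so each stays zero once it
vanishes. Consequently $k_1$ applies $b_\omega$ until $H_2$ vanishes, then $b_v$
until $v$ vanishes, then $b_\omega$ until $\omega$ vanishes, and zero
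afterwards. This is (A). Exchanging $(|v|,H_2)$ with $(\omega,-H_1)$ shows that
$k_2$ produces (B). This proves (i).

\emph{Optimal synthesis.} A tail of a solution is a solution, so $\Gamma_j$ is a
synthesis by (i). Lemmas~\ref{lem:in} and~\ref{lem:out} give its optimality and
\eqref{eq:V}.

\emph{Regularity.} On $\partial\Omega_1$ we have $M=0$, so
$v^2+2\omega^2-4\theta=(2\omega_++|v|)^2$ by \eqref{eq:M}. The first two lines
of \eqref{eq:V} therefore agree there. By symmetry, $V$ is continuous on $\R^3$.

The set $\{H_1H_2=0\}$ is the union of the $C^1$ surfaces $\{H_1=0\}$,
$\{H_2=0,\ v>0\}$ and $\{H_2=0,\ v<0\}$. Near a point $\bar x$ outside it, each
torque runs through a fixed sequence of values, and its switching times and $V$
are smooth in $x$. Indeed, in $\Omega_1$ the radicand in \eqref{eq:V} is
positive, and $u_i$ switches once, at time $\tau_i=(V-p_i(0))/2$ after the
start. The set $\Omega_2$ is symmetric. Where $H_1H_2<0$, none of
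$v,\omega,H_1,H_2$ vanishes, so the durations in (A) and (B) are smooth.

Since $f=Aq+Bu$, the integral in DC2 is a finite sum of integrals of fixed
continuous functions between limits that are smooth in $x$. So it is
differentiable. The left side of DC1 is at most $\|A\|\,\|z\|$, and it vanishes
unless $t$ lies between $-V(x)$ and $-V(\bar x)$. Thus, for a suitable constant
$c$, we may take $\psi_\varepsilon$ to be $\|A\|$ times the indicator function
of $\{|t+V(\bar x)|\le c\varepsilon\}$.
\end{proof}

\begin{rem}
The functions $H_1,H_2$ are positive multiples of those of \cite{PS}. In the
notation used there, $K=\Omega_4\cup S_5\cup S_6\cup L_v\cup L_\omega\cup\{0\}$.
The controls (A) and (B) differ only on $\Omega_4=\{H_1H_2<0\}$. Their phases
and durations, and those of (C), are the ones in \cite[Section~4.3]{PS}, so
$\Gamma_1$ and $\Gamma_2$ are the two syntheses of \cite[Section~5]{PS}. The
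laws $k_1$ and $k_2$ are the ones printed there as $u_{fb2}$ and $u_{fb1}$, in
that order, with one correction. The printed laws interchange $\Omega_1$ and
$\Omega_2$, contrary to \cite[Lemma~4]{PS}.
\end{rem}

In \cite{PS}, part (i) is asserted for Filippov solutions. These are the
solutions of $\dot q\in\mathcal F(q)$, where
\[
\mathcal F(q)=\bigcap_{\delta>0}\ \bigcap_{N\text{ null}}
\overline{\operatorname{conv}}\,\{f(y,k(y)):\|y-q\|<\delta,\ y\notin N\}.
\]
For measurable $k:\R^3\to U$, such solutions exist from every point, and
$\mathcal F$ has closed graph and convex values \cite{Fil}. Filippov solutions
are known to be unsuitable for optimal feedback in general \cite{PiS,MP}, and
the present problem is an example.

\begin{prop}\label{prop:fil}
For $k_1$ and $k_2$, every constant function $q\equiv(v,0,0)$ is a Filippov
solution. Moreover, there is no measurable feedback $k:\R^3\to U$ all of whose
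Filippov solutions reach the origin in minimum time.
\end{prop}

\begin{proof}
Suppose that $f(q,\alpha^+)\in\mathcal F(q)$ on $\Omega_1$ and
$f(q,\alpha^-)\in\mathcal F(q)$ on $\Omega_2$, as is the case for $k_1$ and
$k_2$. For $\varepsilon>0$ we have $(v,-\varepsilon,0)\in\Omega_1$ and
$(v,\varepsilon,0)\in\Omega_2$. Letting $\varepsilon\to0$ shows that
$\mathcal F(v,0,0)$ contains $(0,0,1)$ and $(0,0,-1)$, and hence contains $0$.

Now suppose that all Filippov solutions of $k$ were optimal. Since
$\mathcal F(q)\subset f(q,U)$, they are trajectories of \eqref{eq:sys}. By
Lemma~\ref{lem:out}, those starting in $\Omega_1$ begin with $\alpha^+$, and
those starting in $\Omega_2$ begin with $\alpha^-$. As the graph of $\mathcal F$
is closed, the supposition of the first paragraph holds. So $q\equiv(1,0,0)$ is
a Filippov solution, and it never reaches the origin.
\end{proof}

\section{Conclusion}

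For a constant desired velocity, the optimality of the syntheses of Poonawala
and Spong comes down to the bounds $|\dot p_i|\le1$. Inside $K$ the minimum time
is the time needed to brake. Outside $K$ the optimal control turns the robot as
far as possible in the time available. The two feedback laws generate exactly
these trajectories when solutions are taken in the sense of Carath\'eodory.

\appendix
\section{Goal states with non-zero angular velocity}\label{app}

For a general goal, the appendix of \cite{PS} selects an optimal control from a
list of three-phase candidates. The comparison in Lemma~\ref{lem:test} gives the
minimum time directly. The sliding of a phase used below is borrowed from the
treatment of singular controls in \cite{PS}.

\begin{prop}
Let $q_d-q_0=(\Delta v,\Delta\theta,\Delta\omega)$, and let $\omega_0,\omega_d$
be the initial and final angular velocities. The system \eqref{eq:sys} can be
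steered from $q_0$ to $q_d$ in time exactly $T$ if and only if
\begin{equation}\label{eq:gen}
T\ge|\Delta v|+|\Delta\omega|\quad\text{and}\quad
|4\Delta\theta-2(\omega_0+\omega_d)T|\le T^2-(\Delta v)^2-(\Delta\omega)^2 .
\end{equation}
There is a least such $T$. It is attained by a control with values in
$\{-1,1\}^2$ that has at most three phases.
\end{prop}

\begin{proof}
The first inequality says that $|\Delta p_i|\le T$ for both $i$, so it is
necessary. Assume it. A $1$-Lipschitz function with the end values of $p_i$ lies
between a lower envelope, with slopes $-1,+1$, and an upper envelope, with
slopes $+1,-1$. The integrals of these envelopes are
\[
\tfrac12T\bigl(p_i(0)+p_i(T)\bigr)\mp\tfrac14\bigl(T^2-(\Delta p_i)^2\bigr).
\]
Every value in between is attained by a function with slopes $+1,-1,+1$: slide
the descending interval, of length $(T-\Delta p_i)/2$, from the start of $[0,T]$
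to its end. The two functions $p_i$ can be chosen independently. Summing over
$i$ and using \eqref{eq:p} gives the second inequality as the exact condition on
$\Delta\theta$.

The set of $T$ satisfying \eqref{eq:gen} is closed, is bounded below and
contains all large $T$. At its least element one of the two inequalities is an
equality. If it is the first, one torque is constant and the other can be chosen
to switch at most twice. If it is the second, both $p_i$ are envelopes, so each
torque switches at most once.
\end{proof}

\end{document}
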